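# A Short Proof of Asymptotic Normality in the Spatial Scalar-on-Function Quantile Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutis, Beyaztas, Karaman and Shang (2025) give $\sqrt n$-consistency and Gaussian process limits for two instrumental variable estimators in spatial scalar-on-function quantile regression. We derive both limits, with their covariance operators, from one expansion of the quantile score. Its proof needs only a finite net and Chebyshev's inequality. The two-stage estimator then reduces to an algebraic identity. For the inverse quantile regression estimator, Rolle's theorem replaces a global inversion theorem, and comparison with a single candidate replaces the analysis of the profile criterion. No result from empirical process theory is used. We also make explicit the sampling and tail assumptions on which the second limit rests.

## 1 Introduction

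Scalar-on-function regression relates a real outcome to an observed curve (Ramsay and Silverman, 2005). When the observations are indexed by location, the outcome may also depend on neighboring outcomes. Mutis et al. (2025), hereafter MBKS, combine these features with the regression quantiles of Koenker and Bassett (1978). Because the spatial lag is endogenous, they adapt the estimators of Kim and Muller (2004), called KM, and of Chernozhukov and Hansen (2006), called CH. Their Theorems 3.1 and 3.2 give the limit laws. Related spatial estimators appear in Su and Yang (2011) and Fidan et al. (2026).

The two existing proofs use different tools. The KM proof combines entropy theorems of Andrews (1994), an argument of Powell (1983) and a lemma of Koenker and Zhao (1996). The CH proof uses Hadamard's global inversion theorem, uniform convergence and Donsker lemmas, a count of zero residuals, and partitioned matrix inversion. For convex criteria, the usual shortcut is that of Pollard (1991) and Hjort and Pollard (1993), which combines a quadratic expansion, a uniform convergence lemma and an argmin lemma. That method does not control the CH search over the spatial parameter, which is not convex.

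In this paper, three observations give a common and shorter argument.

1. The score can be expanded at **any** random point, with any subgradients and with estimated regressors. This requires neither preliminary consistency nor a count of zero residuals.
2. The spatial parameter is scalar, so identification follows from Rolle's theorem.
3. One explicit candidate makes the CH criterion $o_p(n^{-1/2})$. The minimizer does at least as well, and this determines its expansion.

Several devices are classical. Nets on geometrically growing neighborhoods come from Huber (1967, Lemma 3); see also Bickel (1975). Localization by monotonicity goes back to Jurečková (1977). The profile curve used below is a best-response map in the sense of Kaido and Wüthrich (2021). Lemma 3, needed only for nonparametric instruments or weights, uses Bernstein's argument for absolutely convergent Fourier series (compare Marcus, 1985) and a partition of the sample space as in van der Vaart (1996). We prove the versions we need.

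We obtain the first theorem under weaker conditions than MBKS. For the second, their proof invokes lemmas of Chernozhukov and Hansen (2006) that assume independent, compactly supported data and a compact search set. We state independence and compactness of the search interval explicitly, and we weaken compact support to a moment bound. Some tail condition is necessary (Remark 2). Independence, read literally, conflicts with a nonrandom spatial weight matrix. We make no use of that conflict, and Remark 1 extends the proof to dependent samples.

Section 2 fixes the model, Section 3 states the estimators and theorems, and Section 4 concludes. The supplement contains the conditions and complete proofs.

## 2 Spatial scalar-on-function quantile regression model

At locations $i=1,\dots,n$, we observe an integrable response $Y_i$ and a mean-zero curve $\mathcal X_i\in\mathcal L^2(\mathcal I)$. Let $W$ be a spatial weight matrix and put $D_i=(WY)_i$. Fix $\tau\in(0,1)$. The structural $\tau$th quantile of $Y_i$ is
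$$
\rho D_i+\int_{\mathcal I}\mathcal X_i(u)\beta_\tau(u)\,du,
$$
and the target is $\theta=(\rho,\beta_\tau(\cdot))$.

Write $\psi(y)=\tau-\mathbf 1\{y<0\}$ and $\varphi(y)=y\psi(y)$. The sample average is $\mathbb E_n$, and we omit the index $i$ inside it. All vectors are columns. Estimators are arbitrary measurable choices of minimizers.

## 3 Parameter estimation

### 3.1 Reduction to principal component scores

MBKS assume that $\mathcal X_i=\xi_i^\top\phi$ and $\beta_\tau=\beta^\top\phi$, where $\phi$ collects $M$ orthonormal eigenfunctions. The integral above is then $\xi_i^\top\beta$. Put $\alpha=(\rho,\beta)$ and
$$
\Lambda_i=\big(\xi_i,(W\xi)_i,\dots,(W^P\xi)_i\big)\in\mathbb R^K,\qquad K=(P+1)M\ge2.
$$

With probability tending to one, the sample eigenfunctions span the same space as $\phi$. Using them only changes coordinates in the regressions below, so we work with $\phi$.

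Define the bounded linear map $\Phi(r,b)=(r,b^\top\phi)$ into $\mathbb R\times\mathcal L^2(\mathcal I)$, and put $\hat\theta=\Phi\hat\alpha$. It suffices to prove
$$
\hat\alpha-\alpha=\mathbb E_n\iota+o_p(n^{-1/2}) \tag{1}
$$
for a centered function $\iota$ of one observation, with finite covariance $\Sigma$. The central limit theorem then gives $\sqrt n$-consistency and
$$
\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal{GP}(0,\Phi\Sigma\Phi^*). \tag{2}
$$
This operator has variance $\Sigma_{\rho\rho}$, cross-covariance $\Sigma_{\rho\beta}\phi(u)$ and kernel $\phi(u)^\top\Sigma_{\beta\beta}\phi(u')$, as in MBKS.

### 3.2 Estimation by the Kim–Muller method

The reduced forms of the model are
$$
Y=\Lambda^\top\Omega+\upsilon,\qquad D=\Lambda^\top\Pi+\zeta,\qquad \Omega=H\alpha,
$$
where $H$ is the matrix of the map $(r,b)\mapsto r\Pi+(b,0)$. Quantile regressions of $Y$ and $D$ on $\Lambda$ give $\hat\Omega$ and $\hat\Pi$. Replacing $\Pi$ by $\hat\Pi$ gives $\hat H$. For a fixed $a>0$, the KM estimator minimizes
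$$
\alpha'\mapsto\mathbb E_n\varphi\{aY+(1-a)\Lambda^\top\hat\Omega-\Lambda^\top\hat H\alpha'\}.
$$
Let $q_\upsilon$ be the conditional density of $\upsilon$ given $\Lambda$, and put $Q_\upsilon=\mathbb E\{q_\upsilon(0\mid\Lambda)\Lambda\Lambda^\top\}$. Define $q_\zeta$ and $Q_\zeta$ likewise.

**Theorem 3.1.** *Under conditions $C_1$, $C_2$, $C_6$ and $C_7$ of the supplement, the KM estimator satisfies (1) and (2) with*
$$
\iota=(H^\top Q_\upsilon H)^{-1}H^\top\{\Lambda\psi(\upsilon)-\rho\,Q_\upsilon Q_\zeta^{-1}\Lambda\psi(\zeta)\}.
$$

### 3.3 Estimation by the Chernozhukov–Hansen method

Let $\hat f(\Lambda)$ be an estimated instrument and $\hat T(\Lambda)>0$ an estimated weight, with limits $f$ and $T$. Let $\mathbb U$ be a compact interval with $\rho$ in its interior. For $\rho'\in\mathbb U$, let $(\hat\beta(\rho'),\hat\varsigma(\rho'))$ minimize
$$
\mathbb E_n\hat T\varphi(Y-\rho'D-\xi^\top\beta'-\varsigma\hat f)
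\quad\text{over }\beta'\in\mathbb R^M,\ |\varsigma|\le1.
$$
The estimate $\hat\rho$ minimizes $|\hat\varsigma(\rho')|$ over $\mathbb U$, or over a grid of mesh $o(n^{-1/2})$.

The proof in MBKS takes $\hat\beta=\hat\beta(\hat\rho)$. Their algorithm, in which $\hat T=1$, instead repeats the regression at $\hat\rho$ without $\hat f$. We cover both versions, retaining the weights $\hat T$ in the refit.

Define $e=Y-\rho D-\xi^\top\beta$, $z=(T\xi,Tf)$ and
$$
m(r,b,\varsigma)=\mathbb E\,z\,\psi(e-rD-\xi^\top b-\varsigma f),\qquad J=-\partial_{(r,b)}m(0).
$$

**Theorem 3.2.** *Under conditions $C_1$, $C_2$, $C_6$, $C_8$–$C_{10}$ and (T) of the supplement, both versions of the CH estimator satisfy (1) and (2) with*
$$
\iota=J^{-1}z\,\psi(e),\qquad \Sigma=\tau(1-\tau)J^{-1}\mathbb E(zz^\top)J^{-\top}.
$$

## 4 Conclusion

Both limit laws follow from one second-moment calculation for the quantile score. The argument also removes the third-moment assumption for KM and the simple-connectedness assumption for CH. Like the theorems of MBKS, ours concern a fixed quantile level and a fixed number of components. Growing $M$ and general sequences of weight matrices would need further work.

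## Supplement

We retain the numbering of MBKS and list only what we use. Each numbered condition follows from its namesake there. Their $C_3$–$C_5$ are not needed separately.

- **$C_1$, $C_2$.** The finite expansions of Section 3.1 hold, and $\xi$ has nonsingular covariance.
- **$C_6$.** The vectors $(Y_i,D_i,\Lambda_i)$ are independent and identically distributed.
- **$C_7$.** We have $\mathbb E\|\Lambda\|^2<\infty$, and $H$ has full column rank. The densities $q_\upsilon,q_\zeta$ are uniformly bounded and continuous at zero. The matrices $Q_\upsilon,Q_\zeta$ are positive definite, and $\mathbb E\{\psi(\upsilon)\mid\Lambda\}=\mathbb E\{\psi(\zeta)\mid\Lambda\}=0$.
- **$C_8$.** $\mathbb E\{\psi(e)\mid\Lambda\}=0$.
- **$C_9$.** The density of $Y$ given $(D,\Lambda)$ is uniformly bounded. The Jacobians $\partial_{(b,\varsigma)}m(r,b,\varsigma)$ and $\partial_{(r,b)}m(r,b,0)$ are continuous and nonsingular over the parameter set.
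- **$C_{10}$.** The functions $f,T$ lie in a fixed ball of the Hölder space $C^\eta(\mathbb R^K)$, with $\eta>K/2$. So do $\hat f,\hat T$, with probability tending to one. They converge to $f,T$ in probability, uniformly on compact sets.
- **(T).** $\mathbb E(\|\Lambda\|^\kappa+|D|\|\Lambda\|^2)<\infty$ for some $\kappa>K+2$.

The Lipschitz assumption of MBKS gives the density bound in $C_7$, since a density with Lipschitz constant $L$ is at most $\sqrt L$.

Their rank conditions give $C_8$ by the argument of Chernozhukov and Hansen (2005). Given $\Lambda$ and the selection error, $D$ is fixed and all potential ranks have the same law. The realized rank is therefore uniform given $\Lambda$, and $e<0$ exactly when that rank is below $\tau$.

Condition (T) is automatic when $\Lambda$ is bounded.

### Preliminary results

The subdifferential $\partial\varphi(y)$ is $\{\psi(y)\}$ for $y\ne0$ and $[\tau-1,\tau]$ for $y=0$. Hence
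$$
|\psi'-\psi(y)|\le\mathbf 1\{|y|\le|y-y'|\}\qquad\text{for all }\psi'\in\partial\varphi(y'). \tag{3}
$$

In Lemmas 1 and 2, $(e_i,x_i,z_i,F_i,G_i)$ are generic independent, identically distributed vectors satisfying
$$
\|z\|\le F,\qquad \|x\|\le G,\qquad \mathbb E(F^2+FG)<\infty,\qquad \mathbb E\,z\psi(e)=0.
$$
Given $(x,z,F,G)$, the variable $e$ has a density bounded by $L$. The vectors $\hat x_i,\hat z_i$ may depend on the whole sample, subject to
$$
\|\hat x_i-x_i\|\le\delta_nG_i,\qquad\|\hat z_i-z_i\|\le\delta_nF_i,\qquad\delta_n=o_p(1).
$$
Put $\hat S=\mathbb E_n\hat z\psi(e)$, $m(t)=\mathbb E\,z\psi(e-x^\top t)$ and $c=L\,\mathbb E(FG)$. By (3), $m$ is Lipschitz with constant $2c$.

**Lemma 1.** *For any random vectors $\hat t$ and any choices $\hat\psi_i\in\partial\varphi(e_i-\hat x_i^\top\hat t)$,*
$$
\mathbb E_n\hat z\hat\psi=\hat S+m(\hat t)+o_p(\|\hat t\|+n^{-1/2}).
$$

*Proof.* Fix $\varepsilon\in(0,1)$ and a finite $\varepsilon$-net in the unit ball. For $\gamma$ in the net and $h>0$, define
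$$
\begin{aligned}
g_{h,\gamma}&=z\{\psi(e-hx^\top\gamma)-\psi(e)\},\\
B_{h,\gamma}&=F\,\mathbf 1\{|e-hx^\top\gamma|\le2\varepsilon hG\}+\varepsilon F\,\mathbf 1\{|e|\le2hG\}.
\end{aligned}
$$
Then $\mathbb Eg_{h,\gamma}=m(h\gamma)$ and $\mathbb EB_{h,\gamma}\le8c\varepsilon h$. Both functions have norm at most $2F\mathbf 1\{|e|\le3hG\}$. With $h_j=2^j/\sqrt n$, dominated convergence gives
$$
\mathbb E\sum_{j\ge0}\frac{\|(\mathbb E_n-\mathbb E)g_{h_j,\gamma}\|^2}{h_j^2}
\le\sum_{j\ge0}4^{1-j}\,\mathbb E\big[F^2\mathbf 1\{|e|\le3h_jG\}\big]\longrightarrow0,
$$
and the same holds for $B$. By Chebyshev's inequality, both centered averages are $o_p(h_j)$, uniformly in $j$ and $\gamma$.

Let $h$ be the smallest $h_j\ge\|\hat t\|$, and choose $\gamma$ with $\|\hat t-h\gamma\|\le\varepsilon h$. When $\delta_n\le\varepsilon$, we have $|\hat x^\top\hat t-hx^\top\gamma|\le2\varepsilon hG$ and $|\hat x^\top\hat t|\le2hG$. Two uses of (3) give
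$$
\|\hat z\{\hat\psi-\psi(e)\}-g_{h,\gamma}\|
\le F|\hat\psi-\psi(e-hx^\top\gamma)|+\varepsilon F|\hat\psi-\psi(e)|\le B_{h,\gamma}.
$$
Average this bound and use $\|m(\hat t)-m(h\gamma)\|\le2c\varepsilon h$. The remainder in the lemma is at most $\{10c\varepsilon+o_p(1)\}h$. Since $h\le2(\|\hat t\|+n^{-1/2})$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

Now suppose that $x=(d,p)$, $\hat x=(d,\hat p)$ and $\hat z=\hat T\hat p$ with $\hat T_i\ge0$. Given a random $\hat r$, let $\hat s$ minimize
$$
s\mapsto\mathbb E_n\hat T\varphi(e-d^\top\hat r-\hat p^\top s)
$$
over a fixed convex neighborhood of zero. The subgradients of this convex function are the negatives of the scores $\mathbb E_n\hat z\hat\psi$ at $(\hat r,s)$. This has two consequences.

- **(a)** If $\hat s$ is interior, some score at $\hat s$ vanishes.
- **(b)** If $s$ is feasible, every score at $s$ has nonnegative inner product with $\hat s-s$.

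**Lemma 2.** *Suppose that $m(r,s)=-Ar-Qs+o(\|r\|+\|s\|)$, with $Q$ positive definite. If $\hat r$ and $\hat S$ are $O_p(n^{-1/2})$, then*
$$
Q\hat s=\hat S-A\hat r+o_p(n^{-1/2}).
$$

*Proof.* Write $\hat s=\|\hat s\|\omega$ with $\|\omega\|=1$. By Lemma 1, the inner product of $\omega$ with a score at $s=n^{-1/4}\omega$ is $-n^{-1/4}\{\omega^\top Q\omega+o_p(1)\}$. By (b), $\|\hat s\|\le n^{-1/4}$ with probability tending to one. Now (a) and Lemma 1 give
$$
0=\hat S-A\hat r-Q\hat s+o_p(\|\hat s\|+n^{-1/2}).
$$
This forces $\hat s=O_p(n^{-1/2})$ and proves the claim. ∎

### Proof of Theorem 3.1

By $C_7$ and dominated convergence, $\mathbb E\Lambda\psi(\upsilon-\Lambda^\top t)=-Q_\upsilon t+o(\|t\|)$, and likewise for $\zeta$. Lemma 2, with $\hat p=p=\Lambda$, unit weights and no $d$, gives
$$
\begin{aligned}
Q_\upsilon(\hat\Omega-\Omega)&=\mathbb E_n\Lambda\psi(\upsilon)+o_p(n^{-1/2}),\\
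Q_\zeta(\hat\Pi-\Pi)&=\mathbb E_n\Lambda\psi(\zeta)+o_p(n^{-1/2}).
\end{aligned} \tag{4}
$$

Since $\hat H\alpha=\Omega+\rho(\hat\Pi-\Pi)$, the second-stage residual at $\alpha'=\alpha+as$ is exactly
$$
a\{\upsilon-\Lambda^\top\hat r-\Lambda^\top\hat Hs\},\qquad\text{where }a\hat r=\rho(\hat\Pi-\Pi)-(1-a)(\hat\Omega-\Omega).
$$
The factor $a$ does not affect the minimizer, because $\varphi(ay)=a\varphi(y)$.

Apply Lemma 2 with $d=\Lambda$, $z=p=H^\top\Lambda$, $\hat p=\hat H^\top\Lambda$ and $F=G=(1+\|H\|)\|\Lambda\|$. Here $A=H^\top Q_\upsilon$ and $Q=H^\top Q_\upsilon H$, while (4) gives $\hat S=H^\top Q_\upsilon(\hat\Omega-\Omega)+o_p(n^{-1/2})$. Multiplying the conclusion by $a$ yields
$$
H^\top Q_\upsilon H(\hat\alpha-\alpha)=H^\top Q_\upsilon\{(\hat\Omega-\Omega)-\rho(\hat\Pi-\Pi)\}+o_p(n^{-1/2}).
$$
Substituting (4) proves (1), and hence (2). ∎

### Proof of Theorem 3.2

Take $e,z,m$ from Section 3.3, with $d=D$, $p=(\xi,f)$ and $\hat p=(\xi,\hat f)$. Below, $C$ denotes a constant. By (T), valid envelopes are
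$$
F=C(1+\|\Lambda\|)^2,\qquad G=C(1+|D|+\|\Lambda\|).
$$
We may take $\delta_n=\sup_\lambda(|\hat T-T|+|\hat f-f|)(\lambda)/(1+\|\lambda\|)$, which is $o_p(1)$ by $C_{10}$. We also use
$$
\hat S=\mathbb E_nz\psi(e)+o_p(n^{-1/2}), \tag{5}
$$
which is proved in Lemma 3 below. Split $m=(m_\xi,m_f)$ into its first $M$ coordinates and its last.

**Identification.** The convex function
$$
(b,\varsigma)\mapsto\mathbb E\,T\varphi(e-rD-\xi^\top b-\varsigma f)
$$
has gradient $-m$, so its Hessian is positive definite by $C_9$. In particular, $\mathbb E\,T|\xi^\top b|>0$ for $b\ne0$. At $\varsigma=0$, the function therefore tends to infinity with $\|b\|$, uniformly in $r\in\mathbb U-\rho$. It has a unique minimizer $b(r)$, which is the only root of $m_\xi(r,\cdot,0)$. This curve is continuous by uniqueness, and differentiable at interior points by the implicit function theorem.

Put $\mu(r)=m_f(r,b(r),0)$. By $C_8$, $b(0)=0$ and $\mu(0)=0$. If $\mu$ had another zero, Rolle's theorem would give an $r$ with $\mu'(r)=0$. Since $m_\xi$ vanishes along the curve, $\partial_{(r,b)}m$ would annihilate $(1,b'(r))$ there. This contradicts $C_9$. Thus $\mu$ vanishes only at zero.

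**One candidate.** By $C_9$, $m$ has the expansion required in Lemma 2, and $J(r,b)=Ar+Q(b,0)$. Define $(r^*,b^*)=J^{-1}\hat S$, which is $O_p(n^{-1/2})$ by (5). For the regression at $\rho+r^*$, or at the nearest grid point, Lemma 2 gives
$$
Q\hat s=\hat S-Ar^*+o_p(n^{-1/2})=Q(b^*,0)+o_p(n^{-1/2}).
$$
The instrument coefficient at this candidate is therefore $o_p(n^{-1/2})$. By the definition of $\hat\rho$,
$$
\hat\varsigma:=\hat\varsigma(\hat\rho)=o_p(n^{-1/2}). \tag{6}
$$

**Expansion.** Put $\hat r=\hat\rho-\rho$ and $\hat b=\hat\beta(\hat\rho)-\beta$. Fix $\delta>0$, and let $\omega$ be a unit vector in the direction of $\hat b-b(\hat r)$. If $\|\hat b-b(\hat r)\|>\delta$, apply (b) at $s=(b(\hat r)+\delta\omega,\hat\varsigma)$. Lemma 1 and (6) then give
$$
\omega^\top m_\xi(\hat r,b(\hat r)+\delta\omega,0)\ge-o_p(1).
$$
By strict convexity, the continuous function $\omega^\top m_\xi(r,b(r)+\delta\omega,0)$ is negative on the compact set $\{r\in\mathbb U-\rho,\ \|\omega\|=1\}$. Hence $\hat b-b(\hat r)=o_p(1)$.

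By (6), the minimizer $(\hat b,\hat\varsigma)$ is interior with probability tending to one. Since $m$ is Lipschitz, (a), Lemma 1 and (6) give
$$
\hat S+m(\hat r,\hat b,0)=o_p\big(\|(\hat r,\hat b)\|+n^{-1/2}\big). \tag{7}
$$
As $(\hat r,\hat b)$ is bounded in probability, (7) implies $\mu(\hat r)=o_p(1)$. By identification and compactness, $\hat r=o_p(1)$, and then $\hat b=o_p(1)$. Linearizing $m$ in (7) and using the invertibility of $J$ gives the $\sqrt n$ rate and
$$
J(\hat\alpha-\alpha)=\hat S+o_p(n^{-1/2}). \tag{8}
$$
Together with (5), this proves (1) and (2).

For the refit $\beta+\tilde b$, apply Lemma 2 with $\hat p=p=\xi$. It says that $(\hat r,\tilde b)$ satisfies the first $M$ rows of (8). The leading $M\times M$ block of $Q$ is invertible, so $\tilde b-\hat b=o_p(n^{-1/2})$. ∎

It remains to verify (5). The implemented estimator has $\hat T=1$ and $\hat f=\Lambda^\top\hat\pi$. If $\hat\pi\to\pi$ in probability, (5) is simply
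$$
(\hat\pi-\pi)^\top\mathbb E_n\Lambda\psi(e)=o_p(n^{-1/2}).
$$
In that case $F=C\|\Lambda\|$ and $\delta_n=\|\hat\pi-\pi\|$ suffice, so $\mathbb E(\|\Lambda\|^2+|D|\|\Lambda\|)<\infty$ replaces $C_{10}$ and (T). The next lemma treats the general case.

**Lemma 3.** *Conditions $C_6$, $C_8$, $C_{10}$ and (T) imply (5).*

*Proof.* Each coordinate of $(\hat z-z)\psi(e)$ has the form $y\Delta(\Lambda)$, where $\mathbb E(y\mid\Lambda)=0$, $|y|\le1+\|\Lambda\|$, and $\Delta$ is $\hat T-T$ or $\hat T\hat f-Tf$. Work on the event in $C_{10}$, on which $\Delta$ lies in a fixed Hölder ball.

Choose a smooth $\chi$, supported in $[-1,1]^K$, whose integer translates sum to one. For $l\in\mathbb Z^K$, expand $\chi(\cdot-l)\Delta$ in a Fourier series on $l+[-\pi,\pi]^K$. Let block $j\ge0$ consist of the $O(2^{jK})$ frequencies with $2^j\le\max(1,\|k\|_\infty)<2^{j+1}$. Let $N_{lj}$ be the Euclidean norm of the coefficients in that block. Then
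$$
N_{lj}=o_p(1)\ \text{ for fixed }l,j,\qquad N_{lj}\le C2^{-j\eta}.
$$
The first bound, and the second for $j=0$, follow directly from Parseval's identity. For $j\ge1$, apply that identity to the differences of order $\lceil\eta\rceil$ and step $2^{-j}$ along each axis. These differences are uniformly $O(2^{-j\eta})$. For each frequency in block $j$, one of them multiplies the coefficient by a factor of modulus at least $\{2\sin(1/2)\}^{\lceil\eta\rceil}$.

Put $y_l=y\mathbf 1\{\|\Lambda-l\|_\infty\le1\}$ and $\sigma_l^2=\mathbb Ey_l^2$. Let $V_{lj}$ be the Euclidean norm over block $j$ of $\sqrt n\,\mathbb E_n\{y_l\exp(\mathrm ik^\top\Lambda)\}$. These averages are centered, so $\mathbb EV_{lj}\le C2^{jK/2}\sigma_l$. By (T), $\sum_l(1+\|l\|)^{\kappa-2}\sigma_l^2<\infty$. Since $\kappa-2>K$, Cauchy–Schwarz gives $\sum_l\sigma_l<\infty$.

The Fourier series converge absolutely because $\eta>K/2$. Cauchy–Schwarz within each block gives
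$$
\sqrt n\,|\mathbb E_ny\Delta(\Lambda)|\le\sum_{l,j}N_{lj}V_{lj}.
$$
Each term is $o_p(1)$. It is also at most $C2^{-j\eta}V_{lj}$, whose expectation is bounded by the summable array $C2^{-j(\eta-K/2)}\sigma_l$. Markov's inequality controls the tail of the sum uniformly in $n$, so the sum is $o_p(1)$. ∎

### Remarks on the conditions

**Remark 1 (spatial dependence).** Suppose that $W$ is nonrandom with zero diagonal. Then $(W\xi)_i$ is both a component of $\Lambda_i$ and a function of the other observations. Under $C_6$ it is independent of itself, hence constant, hence zero. This contradicts the positive definiteness in $C_7$. The same reasoning applies to $D_i$. Thus $C_6$ has content only when $D$ and $\Lambda$ are treated as a generic regressor and instrument, as they are in the proofs of MBKS and above.

Our expansions need less than $C_6$. They use only a fixed common marginal law and the bound
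$$
\operatorname{Var}(\mathbb E_ng)\le Cn^{-1}\mathbb Eg^2
$$
for square-integrable $g$. This bound holds for independent, identically distributed groups of $N$ exchangeable locations, with arbitrary dependence inside each group. Both theorems then hold with $\Sigma=N^{-1}\operatorname{Var}(\iota_1+\dots+\iota_N)$.

For example, let $W$ exchange the members of disjoint pairs, and take independent centered Gaussian scores and errors. The reduced forms and $C_7$ hold with $\tau=1/2$, $P=1$, $|\rho|<1$ and $\beta\ne0$.

**Remark 2 (a tail condition is necessary).** The fourth moments in condition $C_3$ of MBKS cannot replace (T). Take $K=6$, and let $\Lambda$ have a symmetric density of order $(1+\|\lambda\|)^{-11}$. Let $\tau=1/2$, $\hat T=T=1$ and $D=f(\Lambda)$, where $f(\lambda)=\sin\lambda_6$. Let $e$ be standard normal and independent of $\Lambda$. Fourth moments are finite, and $C_8$ and $C_9$ hold.

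The number of sample points outside radius $n^{2/21}$ is of order $n^{11/21}$. Each has another sample point within distance two with probability $O(n^{-1/21})$. Hence the number $N_n$ of points with no such neighbor satisfies $N_n/\sqrt n\to\infty$ in probability.

Form $\hat f$ by adding to $f$, at each such point, a smooth bump of radius one and height $\operatorname{sign}(e_i)\sqrt n/N_n$. Then $C_{10}$ holds, but the last coordinate of $\hat S$ increases by $1/(2\sqrt n)$. The derivation of (8) still applies, since here it needs only fourth moments and $\hat S=O_p(n^{-1/2})$. The limit therefore has nonzero mean.

## References

Andrews, D. W. K. (1994), 'Empirical process methods in econometrics', *Handbook of Econometrics* **4**, 2247–2294.

Bickel, P. J. (1975), 'One-step Huber estimates in the linear model', *Journal of the American Statistical Association* **70**, 428–434.

Chernozhukov, V. and Hansen, C. (2005), 'An IV model of quantile treatment effects', *Econometrica* **73**, 245–261.

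Chernozhukov, V. and Hansen, C. (2006), 'Instrumental quantile regression inference for structural and treatment effect models', *Journal of Econometrics* **132**, 491–525.

Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026), 'Spatial function-on-function quantile regression', arXiv:2608.20919.

Hjort, N. L. and Pollard, D. (1993), 'Asymptotics for minimisers of convex processes', arXiv:1107.3806.

Huber, P. J. (1967), 'The behavior of maximum likelihood estimates under nonstandard conditions', *Proceedings of the Fifth Berkeley Symposium* **1**, 221–233.

Jurečková, J. (1977), 'Asymptotic relations of M-estimates and R-estimates in linear regression model', *Annals of Statistics* **5**, 464–472.

Kaido, H. and Wüthrich, K. (2021), 'Decentralization estimators for instrumental variable quantile regression models', *Quantitative Economics* **12**, 443–475.

Kim, T.-H. and Muller, C. (2004), 'Two-stage quantile regression when the first stage is based on quantile regression', *Econometrics Journal* **7**, 218–231.

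Koenker, R. and Bassett, G. (1978), 'Regression quantiles', *Econometrica* **46**, 33–50.

Koenker, R. and Zhao, Q. (1996), 'Conditional quantile estimation and inference for ARCH models', *Econometric Theory* **12**, 793–813.

Marcus, D. J. (1985), 'Relationships between Donsker classes and Sobolev spaces', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **69**, 323–330.

Mutis, M., Beyaztas, U., Karaman, F. and Shang, H. L. (2025), 'Spatial scalar-on-function quantile regression model', arXiv:2510.16429.

Pollard, D. (1991), 'Asymptotics for least absolute deviation regression estimators', *Econometric Theory* **7**, 186–199.

Powell, J. L. (1983), 'The asymptotic normality of two-stage least absolute deviations estimators', *Econometrica* **51**, 1569–1575.

Ramsay, J. O. and Silverman, B. W. (2005), *Functional Data Analysis*, 2nd edn, Springer.

Su, L. and Yang, Z. (2011), 'Instrumental variable quantile estimation of spatial autoregressive models', working paper, Singapore Management University.

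van der Vaart, A. W. (1996), 'New Donsker classes', *Annals of Probability* **24**, 2128–2140.
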